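# STABILIZED SQP WITH AN ACTIVE MULTIPLIER SAFEGUARD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many globally convergent methods for constrained optimization keep their multiplier estimates bounded by clipping them to a box. The known convergence rates for stabilized sequential quadratic programming (SQP) apply once the clipping has stopped. We determine what happens when it does not stop.

The regularization parameter is the optimality residual raised to a power $\theta\in(1,2)$, which includes the value $3/2$ used by Gill and Robinson. Suppose that the second derivatives are locally Lipschitz, and that the iteration starts near a primal-dual solution whose multiplier is nearest to the box and satisfies the second-order sufficient condition. Then the residual converges Q-superlinearly, even if the box contains no multiplier. Neither a constraint qualification nor strict complementarity is needed.

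If no bound is active and the multiplier is in nondegenerate position relative to the box, the rate is decided by a number $\lambda\in[0,1)$. This number is defined by the angles between the box and the multiplier set, and by the critical multipliers, however remote they are. If $\lambda=0$, the primal R-order exceeds one. If $\lambda>0$, the primal error is at most $\lambda^{k^2/2+O(k)}$. It is exactly of this size for a set of starting points with density one at almost every nearby solution whose multiplier is outside the box. Clipping can therefore reduce the order to one, even when the center of the box is a multiplier. Discarding out-of-range multipliers instead of clipping them restores a local order greater than one. The sharp guaranteed order is largest, and equal to $\sqrt2$, when $\theta=\sqrt2$.

**Key words.** Nonlinear programming, stabilized SQP, safeguarded multipliers, critical multipliers, alternating projections, order of convergence.

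**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55

## 1. Introduction

We study the local behavior of a stabilized SQP method for the problem

$$(NP)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth. No constraint qualification is imposed, so the set $\mathcal Y$ of Lagrange multipliers at a solution may be an unbounded polyhedron.

Stabilized SQP was introduced by Wright [19] and analyzed further by Hager [9]. Fernández and Solodov [5] proved fast local convergence under the second-order sufficient condition alone. For equality constraints, Izmailov and Solodov [13] showed that a noncritical multiplier suffices. More recently, Hang and Sarabi [11] treated piecewise linear-quadratic composite problems, and Wu, Wang and Hu [20] characterized primal Q-superlinear convergence. In all this work, the subproblem is centered at a multiplier estimate $y_k^E$ equal to the current dual iterate $y_k$.

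Global convergence proofs often require bounded estimates. The usual device is to project $y_k$ onto a box $\mathcal B$; see Andreani et al. [1], and Birgin, De Marchi and Mehlitz [3] for a variant in which the box may grow. The stabilized SQP method of Gill and Robinson [7] uses this projection at its "M-iterates". It also has "V-iterates" and "O-iterates", which bypass the safeguard and set $y_k^E=y_k$. These are the route to fast convergence proposed in [7] and developed by Gill, Kungurtsev and Robinson [6].

We ask what the safeguard itself costs: *how fast is stabilized SQP if every estimate is clipped?* The question is suggested by an unusual feature of [7]. Its regularization parameter is the power $3/2$ of the optimality residual, whereas the local theory uses powers of at most one. With an exponent greater than one, even a badly wrong estimate perturbs the constraints by much less than the residual. To our knowledge, the rate of stabilized SQP with an active safeguard has not been analyzed.

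Our results are local. They assume locally Lipschitz second derivatives, an exponent $\theta\in(1,2)$, and the second-order sufficient condition at a multiplier nearest to $\mathcal B$.

- The residual converges Q-superlinearly, whether or not $\mathcal B$ meets $\mathcal Y$ (Theorem 3.1). The dual iterates follow the method of alternating projections between these two sets.
- If the bounds are inactive and the multiplier is in nondegenerate position relative to $\mathcal B$, we characterize when the order drops to one (Theorem 4.1). This happens precisely when some linearly decaying mode of the alternating projections lies along a line containing a critical multiplier. The primal error is then typically $\lambda^{k^2/2+O(k)}$, where $\lambda$ is the squared cosine of an explicit angle.
- If the old estimate is kept whenever $y_k\notin\mathcal B$, the R-order is at least $\min\{\theta,\frac12(1+\sqrt{9-4\theta})\}$, and this bound is sharp (Theorems 5.1 and 5.2).

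Critical multipliers are known to slow Newton-type methods by attracting the dual iterates [14]. The effect found here is different, because the iterates never approach the critical multiplier that slows them down.

The paper has six sections. Section 2 analyzes one step with an arbitrary estimate. Section 3 proves superlinear convergence and relates the iteration to the algorithm of [7]. The exact rate is derived in Section 4, and the alternative safeguard is treated in Section 5. Section 6 gives a summary.

### 1.1. Notation and terminology

Norms are Euclidean unless marked otherwise, and $P_{\mathcal S}$ is the projection onto a closed convex set $\mathcal S$. We write $g=\nabla f$, $J$ for the Jacobian of $c$, and

$$z(x,y)=g(x)-J(x)^Ty,\qquad H(x,y)=\nabla^2f(x)-\textstyle\sum_i y_i\nabla^2c_i(x).$$

The residual at $v=(x,y)$ is $r(v)=\|(c(x),\min(x,z(x,y)))\|$, with the minimum taken componentwise.

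Fix a point $v^*=(x^*,y^*)$ with $r(v^*)=0$, and let $z^*$, $J_*$ and $H_*$ be the values of $z$, $J$ and $H$ there. Define

$$\mathcal Y=\{y:r(x^*,y)=0\},\qquad \mathcal B=\{y:\|y\|_\infty\le y_{\max}\},$$

where $y_{\max}>0$. The set of points of $\mathcal Y$ nearest to $\mathcal B$ is $\mathcal Y_{\mathcal B}$. It equals $\mathcal Y\cap\mathcal B$ if this intersection is not empty.

The errors are $e=x-x^*$, $w=y-y^*$ and $a=\|e\|$. A subscript $k$ indicates a value at $v_k$, and $p_k=x_{k+1}-x_k$, $q_k=y_{k+1}-y_k$. The constant $C$ may change from line to line. We write $\alpha\asymp\beta$ if each quantity is at most a constant multiple of the other. The *R-order* of a sequence $u_k\to\bar u$ is the supremum of the $t\ge1$ such that $\|u_k-\bar u\|\le\kappa^{t^k}$ for some $\kappa\in(0,1)$ and all large $k$.

### 1.2. Background

Given $v=(x,y)$, an estimate $y^E$ and $\mu>0$, the subproblem of [7, (2.11)] with the exact Hessian is

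$$\begin{aligned}\underset{x',\,y'}{\text{minimize}}\quad&g^T(x'-x)+\tfrac12(x'-x)^TH(x'-x)+\tfrac12\mu\|y'\|^2\\ \text{subject to}\quad&c+J(x'-x)+\mu(y'-y^E)=0,\qquad x'\ge0,\end{aligned}\tag{1.1}$$

where $g$, $c$, $J$ and $H$ are evaluated at $v$. A point $\hat v=(\hat x,\hat y)=v+(p,q)$ is a first-order solution if

$$\min(\hat x,\ g+Hp-J^T\hat y)=0,\qquad c+Jp+\mu(\hat y-y^E)=0.\tag{1.2}$$

In the *clipped iteration*, $v_{k+1}$ solves (1.2) at $v_k$ with

$$y_k^E=P_{\mathcal B}(y_k),\qquad \mu_k=r_k^\theta,\qquad 1<\theta<2.\tag{1.3}$$

The iteration stops if $r_k=0$. Statements about rates refer to infinite sequences.

We use three classical facts.

- The distance to the solution set of a consistent linear system of equations and inequalities is at most a constant times the violation of the system (Hoffman [12]).
- If $F$ is piecewise affine and has a zero, then $\operatorname{dist}(y,F^{-1}(0))\le\kappa\|F(y)\|$ for some constant $\kappa$ and all $y$ with $\|F(y)\|$ sufficiently small (Robinson [16]).
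- The fixed points of $S=P_{\mathcal Y}\circ P_{\mathcal B}$ are the points of $\mathcal Y_{\mathcal B}$ (Cheney and Goldstein [4]).

## 2. The Step with an Arbitrary Multiplier Estimate

The following assumptions are in force throughout.

**Assumption 2.1.** *The second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$.*

**Assumption 2.2.** *It holds that $d^TH_*d>0$ for every $d\neq0$ such that $J_*d=0$, $z^{*T}d=0$, and $d_i\ge0$ whenever $x_i^*=0$.*

Assumption 2.2 provides positive constants $\gamma$, $\rho$ and $\Delta$ such that

$$\tfrac12z^{*T}e+\tfrac12e^TH_*e+\rho\|J_*e\|^2\ge\gamma\|e\|^2\quad\text{if } x^*+e\ge0,\ \|e\|\le\Delta.\tag{2.1}$$

Otherwise there would be vectors $e_j$ violating (2.1) with $\rho=j$ and $\gamma=\Delta=1/j$. As $z^{*T}e_j\ge0$, any limit point of $e_j/\|e_j\|$ would contradict Assumption 2.2.

**Lemma 2.1.** *Let $\min(x,\tilde z)=0$ and $\chi=\|z(x,y)-\tilde z\|$. If $\|v-v^*\|$ and $\chi$ are sufficiently small, then*

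$$a+\operatorname{dist}(y,\mathcal Y)\le C(\chi+\|c(x)\|),\tag{2.2}$$

*and, for every $y^E$ and every $\mu>0$,*

$$\|y-P_{\mathcal Y}(y^E)\|\le C(\chi+a)+\frac1\mu\|J_*e+\mu(y-y^E)\|.\tag{2.3}$$

**Proof.** Let $\mathcal F=\{i:x_i>0\}$. As $(x,\tilde z)$ is close to $(x^*,z^*)$, we have $z_i^*=0$ for $i\in\mathcal F$, and $x_i^*=e_i=0$ for $i\notin\mathcal F$. The system

$$z(x^*,y')\ge0,\qquad [z(x^*,y')]_{\mathcal F}=0$$

is therefore satisfied by $y^*$, and all its solutions belong to $\mathcal Y$. There are finitely many choices of $\mathcal F$, so Hoffman's bound gives a solution $y'$ with $\|y-y'\|\le C(\chi+a)$. The vectors $\tilde z$, $z^*$ and $z(x^*,y')$ are all orthogonal to $e$.

Multiplying the expansion

$$z(x,y)=z(x^*,y')-J_*^T(y-y')+H_*e+O(a\|v-v^*\|)$$

by $e$ gives

$$e^TH_*e\le\chi a+C(\chi+a)\|J_*e\|+Ca^2\|v-v^*\|.$$

With (2.1), this implies $a\le C(\chi+\|J_*e\|)$. The bound (2.2) follows because $J_*e=c(x)+O(a^2)$.

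Every $y''\in\mathcal Y$ satisfies $(y''-y')^TJ_*e=-z(x^*,y'')^Te\le0$. Thus $J_*e$ is normal to $\mathcal Y$ at $y'$, and $y'=P_{\mathcal Y}(y'+J_*e/\mu)$. As projections are nonexpansive,

$$\|y'-P_{\mathcal Y}(y^E)\|\le\|y'-y\|+\|J_*e+\mu(y-y^E)\|/\mu,$$

which gives (2.3). ∎

Let $s=\min(x,z(x,y))$. Applying (2.2) at $(x-s,y)$ with $\tilde z=z(x,y)-s$ recovers the known error bound (cf. [10, 13])

$$a+\operatorname{dist}(y,\mathcal Y)\le Cr(v)\quad\text{for all $v$ near $v^*$}.\tag{2.4}$$

The next lemma shows that one step nearly projects the estimate onto $\mathcal Y$. For convex problems, this is suggested by Rockafellar's interpretation of the multiplier update as a dual proximal step [17].

**Lemma 2.2.** *There exist a neighborhood $\mathcal N$ of $v^*$, on which (2.4) holds, and positive constants $\delta$ and $C$ with the following property. Let $y^E\in\mathcal B$ and $\bar y=P_{\mathcal Y}(y^E)$, and suppose that*

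$$0<\mu\le\delta,\qquad a^2\le\delta\mu,\qquad\|y-y^*\|\le\delta,\qquad\|\bar y-y^*\|\le\delta.$$

*Then (1.1) has a local minimizer in $\mathcal N$. Every solution $\hat v\in\mathcal N$ of (1.2) satisfies*

$$\|\hat y-\bar y\|\le C\Big(\mu+\frac{a^2}\mu\Big),\qquad r(\hat v)\le C(\mu+a\|q\|),\qquad\|J_*(\hat x-x^*)\|\le C\mu.$$

**Proof.** We begin with the estimates. Take $\mathcal N$ and $\delta$ small, and apply Lemma 2.1 at $\hat v$ with $\tilde z=g+Hp-J^T\hat y$. Taylor expansion gives

$$\chi\le C\|p\|(\|p\|+\|q\|),\qquad\|c(\hat x)+\mu(\hat y-y^E)\|\le C\|p\|^2.\tag{2.5}$$

By (2.2),

$$\|p\|\le a+\|\hat x-x^*\|\le a+C\mu+C\|p\|(\|p\|+\|q\|).$$

Hence $\|p\|$ and $\|\hat x-x^*\|$ are $O(a+\mu)$, and their squares are $O(\mu)$. The second and third estimates now follow from (2.5) and $r(\hat v)\le\chi+\|c(\hat x)\|$. By (2.3),

$$\|\hat y-\bar y\|\le C(a+\mu)+C(a+\mu)^2/\mu.$$

This gives the first estimate because $2a\le\mu+a^2/\mu$.

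For existence, keep $\mathcal N$ fixed and put $\bar z=z(x^*,\bar y)$. The optimality conditions for the projection give $y^E-\bar y=J_*d$, where $\bar z^Td=0$ and $d_i\ge0$ whenever $x_i^*=0$. By Carathéodory's theorem, $d$ may be supported on linearly independent columns of $J_*$, so that $\|d\|\le C$.

In the variables $e'=x'-x^*$ and $u=y'-\bar y$, the equality constraint of (1.1) is

$$Je'+\mu u=\mu J_*d-t,\qquad\text{where } t=c-Je=O(a^2).$$

On this constraint, the objective differs by a constant from

$$\Phi=(\bar z+s)^Te'+\tfrac12e'^THe'+\tfrac12\mu\|u\|^2,\qquad\text{where } s=z(x,\bar y)-\bar z-He=O(a).$$

For small $\delta$, the choice $e'=\mu d$ is feasible. It gives $u=O(a+a^2/\mu)$ and $\Phi\le C\delta\mu$.

For small $\delta$ we also have $\bar z\ge\frac12z^*$. Every feasible point then satisfies $\bar z^Te'\ge\frac12z^{*T}e'$ and $\|Je'\|\le\mu\|u\|+C\mu$. If $\|e'\|\le\Delta$, it follows from (2.1) that

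$$\Phi\ge\tfrac14\gamma\|e'\|^2+\tfrac14\mu\|u\|^2-C\delta\mu.$$

A minimizer of $\Phi$ subject to the additional constraint $\|e'\|\le\Delta$ therefore has $\|e'\|^2+\mu\|u\|^2\le C\delta\mu$. For small $\delta$, this point lies in $\mathcal N$ and the additional constraint is inactive. ∎

From now on, $v_{k+1}$ is any solution of (1.2) in $\mathcal N$. If $H_*$ is positive definite on the null space of $J_*$, then $H+J^TJ/\mu$ is uniformly positive definite for small $\delta$. In that case (1.2) has only one solution.

Let $\mu_k=r_k^\theta$. By (2.4), Lemma 2.2 applies at $v_k\in\mathcal N$ whenever $r_k$, $\|w_k\|$ and $\|P_{\mathcal Y}(y_k^E)-y^*\|$ are small. It gives

$$\|y_{k+1}-P_{\mathcal Y}(y_k^E)\|\le Cr_k^{2-\theta},\tag{2.6}$$

$$r_{k+1}\le C(r_k^\theta+a_k\|q_k\|)\le Cr_k(r_k^{\theta-1}+\|q_k\|),\tag{2.7}$$

$$\|J_*e_{k+1}\|\le Cr_k^\theta.\tag{2.8}$$

## 3. Convergence

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold with $y^*\in\mathcal Y_{\mathcal B}$, and let $\beta\in(0,1)$. If $v_0$ is sufficiently close to $v^*$, then the clipped iteration (1.3) is well defined and $r_{k+1}\le\beta r_k$ for all $k$. Unless it terminates, it converges to a point $(x^*,\bar y)$ with $\bar y\in\mathcal Y_{\mathcal B}$, and*

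$$\|y_k-\bar y\|\le C\omega^k,\qquad r_{k+1}\le C\omega^kr_k,$$

*where $\omega\in(0,1)$ depends only on $\mathcal Y$ and $\mathcal B$. In particular, $r_k\to0$ Q-superlinearly and $a_k\le\omega^{k^2/2+O(k)}$.*

**Proof.** Projections are firmly nonexpansive. Applying this property to both factors of $S$ gives

$$\|S(y)-y'\|^2\le\|y-y'\|^2-\tfrac12\|y-S(y)\|^2\quad\text{for all } y'\in\mathcal Y_{\mathcal B}.$$

The map $I-S$ is piecewise affine. Robinson's bound therefore provides $\omega\in(0,1)$ such that

$$\operatorname{dist}(S(y),\mathcal Y_{\mathcal B})\le\omega\operatorname{dist}(y,\mathcal Y_{\mathcal B})\quad\text{for all $y$ near $y^*$}.$$

We may assume that $\beta^{2-\theta}<\omega$ and $\beta^{\theta-1}<\omega$.

Since $\|S(y_k)-y^*\|\le\|w_k\|$, there is a $\delta_1>0$ such that (2.6) and (2.7) hold whenever $v_k\in\mathcal N$ and $r_k,\|w_k\|\le\delta_1$. After reducing $\delta_1$, they imply

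$$\|w_{k+1}\|\le\|w_k\|+Cr_k^{2-\theta},\qquad r_{k+1}\le\beta r_k.$$

By induction, these inequalities hold for all $k$ if $v_0\in\mathcal N$, $r_0\le\delta_1$, and $\|w_0\|+Cr_0^{2-\theta}/(1-\beta^{2-\theta})\le\delta_1$.

Let $b_k=\operatorname{dist}(y_k,\mathcal Y_{\mathcal B})$. From (2.6),

$$b_{k+1}\le\omega b_k+Cr_k^{2-\theta},\qquad\|q_k\|\le2b_k+Cr_k^{2-\theta}.$$

Thus $b_k$ and $\|q_k\|$ are $O(\omega^k)$, which proves the assertion about $y_k$. The remaining assertions follow from (2.7) and (2.4). ∎

An exponent greater than one is essential if $\mathcal B\cap\mathcal Y=\emptyset$. For any sequence in $\mathcal N$ whose residuals decrease to zero, (2.4) and (2.5) give

$$r_{k+1}\ge\mu_k\big(\operatorname{dist}(\mathcal B,\mathcal Y)-o(1)\big)-Cr_k^2.$$

Q-superlinear convergence of the residual then requires $\mu_k=o(r_k)$.

The clipped iteration is the local form of the method of [7] when only its safeguarded update is available.

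**Result 3.1.** *In addition to the assumptions of Theorem 3.1, let $H_*$ be positive definite on the null space of $J_*$. Consider [7, Algorithm 2.1] with the V- and O-tests deleted, exact Hessians, Armijo parameter $\eta_S<\frac12$, and initial values $\mu_0^R=r_0^{3/2}$ and $y_0^E=P_{\mathcal B}(y_0)$. If $x_0\ge0$ and $v_0$ is sufficiently close to $v^*$, then every step is a unit step and every iterate is an M-iterate. Until termination, the iterates are those of (1.3) with $\theta=3/2$.*

**Proof.** The merit function of [7] is

$$M(x,y)=f(x)-c(x)^Ty^E+\frac1{2\mu}\|c(x)\|^2+\frac\nu{2\mu}\|c(x)+\mu(y-y^E)\|^2.$$

By [7, Result 2.1], the step $d=(p,q)$ minimizes a model $\nabla M^Td+\frac12d^TB^\nu d$ subject to the bounds. The proof of [7, Lemma 2.1] shows that $d^TB^\nu d\ge p^T(H+J^TJ/\mu)p$. Hence

$$\nabla M^Td\le-d^TB^\nu d\le-\|p\|^2/C,$$

and the optimal value of the model is at most $\frac12\nabla M^Td$.

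Put $R=c(\hat x)-c-Jp$. By (1.2), $M(\hat v)-M(v)$ exceeds the model value by

$$f(\hat x)-f(x)-g^Tp-\hat y^TR-\tfrac12p^THp+\frac{1+\nu}{2\mu}\|R\|^2.$$

This quantity is at most $C\|p\|^2(\|q\|+r^{1/2})$, so the unit step is accepted.

At the new point, $\nabla_yM=\nu R$ and $\nabla_xM=z(\hat v)+(1+\nu)J(\hat x)^TR/\mu$. Both quantities in the M-test [7, (2.21)] are therefore $O(r_k^{1/2})$. The tolerance is halved at each M-iterate, so the test always holds if $\beta\le\frac14$ and $r_0$ is small. The update [7, (2.22)] then gives $\mu_{k+1}^R=r_{k+1}^{3/2}$. ∎

## 4. The Exact Rate of Convergence

### 4.1. Angles and critical multipliers

This section requires one more assumption.

**Assumption 4.1.** *The bounds are inactive at $x^*$ (or absent), and $y^*\in\mathcal Y_{\mathcal B}$ is in nondegenerate position, which means that either*

(a) *$|y_i^*|\ne y_{\max}$ for every $i$; or*

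(b) *$y^*$ lies in the relative interior of a facet of $\mathcal B$.*

Now $\mathcal Y=y^*+\mathcal L$, where $\mathcal L$ is the null space of $J_*^T$. Let $\Pi$ be the orthogonal projector onto $\mathcal L$. Let $Q$ be diagonal, with $Q_{ii}=1$ if $|y_i^*|<y_{\max}$ and $Q_{ii}=0$ otherwise. The symmetric matrix

$$G=\Pi Q\Pi$$

has eigenvalues in $[0,1]$. Its nonzero eigenvalues are squared cosines of principal angles between $\mathcal L$ and the range of $Q$. Such angles are well known to govern alternating projections [18].

Choose a basis $Z$ for the null space of $J_*$ such that $Z^TH_*Z=I$, and define

$$\Gamma(w)=\textstyle\sum_iw_i\nabla^2c_i(x^*),\qquad A(w)=Z^T\Gamma(w)Z.$$

A multiplier $y^*+w$ is *critical* if the reduced Hessian $I-A(w)$ is singular [14]. For $h\in\mathcal L$, the symmetry of $A(h)$ shows that the line $y^*+\mathbb Rh$ contains a critical multiplier if and only if $A(h)\ne0$.

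**Definition 4.1.** *The number $\lambda$ is the largest eigenvalue of $G$ in $(0,1)$ that has an eigenvector $h$ for which $y^*+\mathbb Rh$ contains a critical multiplier. If there is no such eigenvalue, then $\lambda=0$.*

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold. Consider the clipped iteration (1.3), started sufficiently close to $v^*$.*

(i) *If $\lambda=0$, then $\{x_k\}$ has R-order greater than one.*

(ii) *If $\lambda>0$, then $\|x_k-x^*\|\le\lambda^{k^2/2+O(k)}$.*

(iii) *If $\lambda>0$, then the following holds for almost every $\tilde y\in\mathcal Y\setminus\mathcal B$ near $y^*$, with respect to Lebesgue measure on $\mathcal Y$. The starting points for which the iteration does not terminate and*

$$\|x_{k+1}-x^*\|\asymp\lambda^k\|x_k-x^*\|\quad\text{as }k\to\infty\tag{4.1}$$

*form a set of Lebesgue density one at $(x^*,\tilde y)$. For these points, $\|x_k-x^*\|=\lambda^{k^2/2+O(k)}$, and the R-order is exactly one.*

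The number $\lambda$ is independent of $\theta$, so no exponent in $(1,2)$ avoids the loss of order. If the multiplier is unique or the constraints are linear, then $\lambda=0$. Both cases of Assumption 4.1 can occur with $\lambda>0$. In the following examples, the variables are free, $x^*=0$ and $y_{\max}=1$.

**Example 4.1.** Let $f=x_1^2$ and $c=(x_2+\frac12x_1^2,\ 2x_2)$. The multiplier set is the line $y_1+2y_2=0$, which passes through the center of the box. Every multiplier in the box satisfies Assumption 2.2, and the only critical multiplier is $(2,-1)$. At $y^*=(1,-\frac12)$, case (b) holds with $h=(2,-1)$ and $\lambda=\frac15$. The error is $5^{-k^2/2+O(k)}$ from starting points at which conventional stabilized SQP converges quadratically.

**Example 4.2.** Let $f=2x_1^2+4x_2+2x_3$ and $c=(x_2+\frac12x_1^2,\ x_2+x_3,\ x_3)$. The multiplier set is the line through $y^*=(2,2,0)$ with direction $h=(1,-1,1)$. It misses the box and contains the critical multiplier $(4,0,2)$. Case (a) holds with $\lambda=\frac13$.

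### 4.2. The reduced iteration

Write $e_k=Z\xi_k+n_k$, with $n_k$ orthogonal to the null space of $J_*$. When $\lambda>0$, apply Theorem 3.1 with $\beta^{2-\theta}<\lambda$ and $\beta^{\theta-1}\le\lambda^3$. Then

$$\sum_{k\ge0}\lambda^{-k}r_k^{2-\theta}\le Cr_0^{2-\theta},\qquad r_{k-1}^\theta\le Cr_0^{\theta-1}\lambda^{3k}r_{k-1}.\tag{4.2}$$

**Lemma 4.1.** *For $k\ge1$,*

$$(I-A(w_k))\xi_{k+1}=A(q_k)\xi_k+O(r_{k-1}^\theta),\tag{4.3}$$

$$a_k+r_{k+1}\le C(\|\xi_k\|+r_{k-1}^\theta).\tag{4.4}$$

**Proof.** With inactive bounds, the first condition of (1.2) is $z(x_k,y_{k+1})+H(x_k,y_k)p_k=0$. Both $a_k$ and $\|p_k\|$ are $O(r_k)$, so expansion about $x^*$ gives

$$H(x^*,y_k)e_{k+1}=\Gamma(q_k)e_k+J_*^Tw_{k+1}+O(r_k^2).$$

By (2.8), $\|n_{k+1}\|\le Cr_k^\theta$. Multiplication by $Z^T$ yields

$$(I-A(w_k))\xi_{k+1}=Z^T\Gamma(q_k)e_k+O(r_k^\theta)\quad\text{for }k\ge0.\tag{4.5}$$

For $k\ge1$ we have $e_k=Z\xi_k+O(r_{k-1}^\theta)$. Substitution in (4.5) and (2.7) proves the lemma. ∎

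**Lemma 4.2.** *If $\lambda=0$, then $\|A(q_k)\|\le Cr_{k-1}^{2-\theta}$ for $k\ge1$. If $\lambda>0$, then $\|A(q_k)\|\le C\lambda^k$.*

*Suppose that $\lambda>0$, and fix $\tilde y=y^*+\tilde w\in\mathcal Y\setminus\mathcal B$ near $y^*$. As $v_0\to(x^*,\tilde y)$, uniformly in $k$,*

$$w_k=G^k\tilde w+o(1),\qquad\lambda^{-k}A(q_k)=\lambda^{-k}A\big((G-I)G^k\tilde w\big)+o(1).\tag{4.6}$$

**Proof.** In case (a), $S(y)=y^*+\Pi Qw$ near $y^*$. By (2.4), $\|(I-\Pi)w_k\|\le Cr_k$. Thus (2.6) becomes

$$w_{k+1}=Gw_k+\zeta_k,\qquad\|\zeta_k\|\le Cr_k^{2-\theta}.\tag{4.7}$$

Let $E$ be the spectral projector of $G$ for the eigenvalues in $[0,\lambda]$. The map $A$ vanishes on the eigenspaces with eigenvalues in $(\lambda,1)$, and $G-I$ vanishes on the eigenspace for $1$. Therefore

$$A((G-I)w)=A((G-I)Ew)\quad\text{for all }w.\tag{4.8}$$

Consequently,

$$A(q_k)=A((G-I)Ew_k)+A(\zeta_k),\qquad Ew_k=EG^kw_0+\sum_{j<k}EG^{k-1-j}\zeta_j.$$

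If $\lambda=0$, then $Ew_k=E\zeta_{k-1}$. If $\lambda>0$, then $\|EG^j\|\le\lambda^j$, and by (4.2) both the sum and $\zeta_k$ are $O(\lambda^kr_0^{2-\theta})$. As $r_0\to0$ when $v_0\to(x^*,\tilde y)$, all the assertions follow.

In case (b), assume without loss of generality that $y_i^*=y_{\max}$. Let $h$ be the $i$th column of $\Pi$, so that $h_i=\|h\|^2$ and $G=\Pi-hh^T$. The only possible eigenvalue in $(0,1)$ is $1-\|h\|^2$, with eigenvector $h$. With $b_k=\max(0,[w_k]_i)$, (2.4) and (2.6) give

$$q_k=-b_kh+O(r_k^{2-\theta}),\qquad b_{k+1}\le(1-\|h\|^2)b_k+Cr_k^{2-\theta}.$$

If $\lambda=0$, then $A(h)=0$ or $\|h\|=1$, and the first assertion follows. Otherwise $\lambda=1-\|h\|^2$ and $b_k\le C\lambda^k$, which gives the second.

Finally, $\tilde y\notin\mathcal B$ means that $\tilde w_i>0$. Induction using (4.2) gives $[w_k]_i=\lambda^k(\tilde w_i+o(1))>0$ for all $k$. The iterates thus remain where $S(y)=y^*+\Pi Qw$. Hence (4.7) holds, and (4.6) follows as before. ∎

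For $\lambda>0$ and small $\tilde w\in\mathcal L$, define

$$U_k(\tilde w)=\lambda^{-k}\big(I-A(G^k\tilde w)\big)^{-1}A\big((G-I)G^k\tilde w\big).$$

By (4.8), $\|U_k\|\le C\|\tilde w\|$, and $U_k$ converges to a matrix $U$. This limit is the product of a positive-definite matrix and a symmetric matrix, so it is diagonalizable. The matrices $U_k$ may be singular and need not commute. The next lemma shows that their products nevertheless almost never decay faster than geometrically.

**Lemma 4.3.** *Let $\lambda>0$. There is a vector $u$ such that, for almost every small $\tilde w\in\mathcal L$,*

$$\limsup_{k\to\infty}\|U_{k-1}\cdots U_0u\|^{1/k}>0.\tag{4.9}$$

**Proof.** Take $h$ as in Definition 4.1, and a real unit vector $u$ with $A(h)u=\alpha u$ and $\alpha\ne0$. Choose linear coordinates on $\mathcal L$ in which $h=(1,\dots,1)$. The matrices $U_k$ extend holomorphically to a neighborhood of a closed complex polydisc of some radius $2t$ about zero, on which $\|U_k\|\le1$ for every $k$.

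Put $F_k=u^TU_{k-1}\cdots U_0u$ and $\varphi_k=-\frac1k\log|F_k|\ge0$. At the point $\mathrm ith$, where $\mathrm i=\sqrt{-1}$,

$$F_k=\prod_{j<k}\frac{(\lambda-1)\,\mathrm it\alpha}{1-\mathrm it\alpha\lambda^j}.$$

Thus $\varphi_k(\mathrm ith)\le C$ for all $k$.

Let $\varpi$ be the harmonic measure at $\mathrm it$ of the half-disc $\{s:|s|<2t,\ \operatorname{Im}s>0\}$. In each variable, $\log|F_k|$ is subharmonic or identically $-\infty$. Its value at $\mathrm it$ is therefore at most its average with respect to $\varpi$ (see [15]). Applying this in each variable in turn gives

$$\int\varphi_k\,d(\varpi\times\dots\times\varpi)\le\varphi_k(\mathrm ith)\le C.$$

By Fatou's lemma, $\liminf_k\varphi_k<\infty$ almost everywhere for the product measure. As $\varpi$ has positive density on $(-2t,2t)$, the same is true at Lebesgue-almost every real point of the polydisc. This proves (4.9). ∎

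### 4.3. Proof of Theorem 4.1

For part (i), Lemma 4.2 and (4.3) give $\|\xi_{k+1}\|\le C(r_{k-1}^{3-\theta}+r_{k-1}^\theta)$. By (4.4), $r_{k+2}\le Cr_{k-1}^t$ with $t=\min(\theta,3-\theta)>1$. The R-order is thus at least $t^{1/3}$.

For part (ii), define

$$s_k=\|\xi_k\|+\lambda^kr_k+\lambda^{2k}r_{k-1}.$$

By (4.2), $r_{k-1}^\theta\le C\lambda^ks_k$. Lemmas 4.1 and 4.2 then give $s_{k+1}\le C\lambda^ks_k$ and $a_k\le Cs_k$, which proves the bound.

For part (iii), fix a small $\tilde w\in\mathcal L$ that satisfies (4.9), with $\tilde y=y^*+\tilde w\notin\mathcal B$. Let $v_0=(x^*,\tilde y)+\varepsilon(d,d')$ with $\varepsilon\downarrow0$, so that $r_0=O(\varepsilon)$. By (4.3) and (4.6), uniformly in $k\ge1$,

$$\xi_{k+1}=\lambda^k\big(U_k+o(1)\big)\xi_k+O(r_{k-1}^\theta).\tag{4.10}$$

Define

$$\bar\xi_1=(I-A(\tilde w))^{-1}Z^T\Gamma((G-I)\tilde w)\,d,\qquad\bar\xi_{k+1}=\lambda^kU_k\bar\xi_k.$$

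The vectors $d$ for which $\|U_k\cdots U_1\bar\xi_1\|^{1/k}\to0$ form a subspace. It is proper by (4.9), because $d=Zu$ gives $\bar\xi_1=U_0u$. Fix $d$ outside this subspace, and fix any $d'$. Then every $\bar\xi_k$ is nonzero. By (4.5) and (4.10), $\xi_k/\varepsilon\to\bar\xi_k$ for each fixed $k\ge1$. In particular, the iteration does not stop by that step if $\varepsilon$ is small.

As $U$ is diagonalizable, there is a $\sigma>0$ such that $\|U\xi\|\ge\sigma\|\xi\|$ on the range of $U$. Put

$$\eta=\frac{\sigma^2}{16(\sigma+\|U\|)}.$$

By the choice of $d$, the ratio $\|U_k\bar\xi_k\|/\|\bar\xi_k\|$ is bounded away from zero along a subsequence. Along this subsequence, the distance from $\bar\xi_{k+1}/\|\bar\xi_{k+1}\|$ to the range of $U$ tends to zero. We may therefore fix $l\ge1$ such that $\|U\bar\xi_l\|>\frac12\sigma\|\bar\xi_l\|$ and $\|U_k-U\|\le\eta$ for all $k\ge l$.

We claim that there is a constant $K$ such that, for all small $\varepsilon$ and all $k\ge l$, the vector $\xi_k$ is nonzero and

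$$\|U\xi_k\|\ge\tfrac12\sigma\|\xi_k\|,\qquad\lambda^kr_k\le K\|\xi_k\|,\qquad\lambda^{2k}r_{k-1}\le K^2\|\xi_k\|.\tag{4.11}$$

At $k=l$ this holds for every sufficiently large $K$, because $\xi_l/\varepsilon\to\bar\xi_l$ and $r_l,r_{l-1}=O(\varepsilon)$.

Suppose that the claim holds at $k$. By (4.2),

$$r_{k-1}^\theta\le CK^2\varepsilon^{\theta-1}\lambda^k\|\xi_k\|.$$

Put $\xi^+=\lambda^{-k}\xi_{k+1}$. For $\varepsilon$ below a threshold independent of $k$, (4.10) gives $\|\xi^+-U\xi_k\|\le2\eta\|\xi_k\|$. Hence

$$\tfrac14\sigma\|\xi_k\|\le\|\xi^+\|\le(\|U\|+2\eta)\|\xi_k\|,\tag{4.12}$$

and

$$\|U\xi^+\|\ge\sigma\|\xi^+\|-2\eta(\sigma+\|U\|)\|\xi_k\|\ge\tfrac12\sigma\|\xi^+\|.$$

Moreover, (4.4), (4.11) and (4.12) give

$$\lambda^{k+1}r_{k+1}\le\frac{8C}\sigma\|\xi_{k+1}\|,\qquad\lambda^{2k+2}r_k\le\frac{4K}\sigma\|\xi_{k+1}\|,$$

where $C$ is the constant in (4.4). The claim follows by induction if $K\ge\max(8C,4)/\sigma$.

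By (4.4), $a_k\asymp\|\xi_k\|$ for $k\ge l$, so (4.12) implies (4.1). Thus, for almost every $(d,d')$ in the unit ball, (4.1) holds for all sufficiently small $\varepsilon$. The set of starting points in question is Borel, because the step is continuous where $r>0$. Dominated convergence shows that it has density one at $(x^*,\tilde y)$. ∎

## 5. A Safeguard That Preserves an Order Greater Than One

The loss of order comes from the continued movement of the clipped estimate. This suggests replacing the projection by the rule

$$y_{k+1}^E=\begin{cases}y_{k+1}&\text{if }y_{k+1}\in\mathcal B,\\ y_k^E&\text{otherwise,}\end{cases}\qquad\mu_k=r_k^\theta.\tag{5.1}$$

If $y_0^E\in\mathcal B$, every estimate remains in $\mathcal B$. While the estimate is fixed, the step is a primal-dual Newton step for a shifted quadratic penalty function. For equality constraints with linearly independent gradients, fast convergence of penalty methods of this kind was established by Gould [8] and Armand et al. [2].

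Define

$$\tau(\theta)=\min\Big\{\theta,\ \tfrac12\big(1+\sqrt{9-4\theta}\big)\Big\}.$$

This function exceeds one on $(1,2)$ and attains its maximum $\sqrt2$ at $\theta=\sqrt2$. For $\theta=3/2$, its value is $(1+\sqrt3)/2$.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and let $1<\theta<2$ and $y_0^E\in\mathcal B$. If $\|v_0-v^*\|$ and $\|P_{\mathcal Y}(y_0^E)-y^*\|$ are sufficiently small, then the iteration (5.1) is well defined. Unless it terminates, $\{v_k\}$ converges to a point of $\{x^*\}\times\mathcal Y$ with R-order at least $\tau(\theta)$. In particular, this holds if $y^*\in\mathcal Y_{\mathcal B}$, $y_0^E=P_{\mathcal B}(y_0)$, and $v_0$ is sufficiently close to $v^*$.*

**Proof.** Let $\bar y_k=P_{\mathcal Y}(y_k^E)$. In both branches of (5.1), nonexpansiveness and (2.6) give

$$\|\bar y_{k+1}-\bar y_k\|\le\|y_{k+1}-\bar y_k\|\le Cr_k^{2-\theta}.$$

As in the proof of Theorem 3.1, induction shows that $y_k$ and $\bar y_k$ stay close to $y^*$, and that $r_{k+1}\le\frac12r_k$. For $k\ge1$, the same inequalities give $\|q_k\|\le Cr_{k-1}^{2-\theta}$. By (2.7),

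$$r_{k+1}\le C\big(r_k^\theta+r_kr_{k-1}^{2-\theta}\big).$$

Let $1<t<\tau(\theta)$, so that $t<\theta$ and $t^2<t+2-\theta$. Choose $\kappa\in(0,1)$ with

$$C\big(\kappa^{\theta t-t^2}+\kappa^{t+2-\theta-t^2}\big)\le1,$$

and then $l$ with $r_l\le\kappa^t$. Induction gives $r_{l+j}\le\kappa^{t^j}$ for all $j\ge0$. The result follows from (2.4) and the bound on $\|q_k\|$. ∎

**Theorem 5.2.** *For every $\theta\in(1,2)$, the order $\tau(\theta)$ in Theorem 5.1 cannot be improved.*

**Proof.** Let $x=(s,t)$ be free, and take

$$f=\tfrac12s^2+2t,\qquad c=(\tfrac12s^2,\ t),\qquad y_{\max}=1,\qquad y_0^E=0.$$

The assumptions hold at $x^*=0$ and $y^*=(0,2)$. From a point with $y=(\eta,2)$, the step is

$$\hat s=s\,\frac{\phi/2-\eta}{1-\eta+\phi},\qquad\hat t=-2\mu,\qquad\hat\eta=\frac{s(s/2-\hat s)}\mu,\qquad\text{where }\phi=\frac{s^2}\mu.$$

The second multiplier remains equal to $2$, so the estimate is never changed. Also, $r\asymp|s|+|t|$. Since $|t_{k+1}|=2r_k^\theta$, the R-order is at most $\theta$ whenever $x_0\ne0$. This settles the case $\theta\le\sqrt2$.

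Let $\theta>\sqrt2$ and $\tau=\tau(\theta)$, so that $\tau(\tau-1)=2-\theta$. Choose a closed interval $\mathcal I$ of positive length, centered at $\tau-1$ and contained in $(0,\min(\theta-1,2-\theta))$. Start from $s_0=\varepsilon$, $t_0=0$ and $\eta_0=\varepsilon^{\tau-1}$, with $\varepsilon$ small.

Suppose that $|t_k|\le|s_k|\le\varepsilon$ and $\eta_k=|s_k|^{\kappa_k}>0$ with $\kappa_k\in\mathcal I$. Then $\phi_k\asymp|s_k|^{2-\theta}=o(\eta_k)$, and hence

$$|s_{k+1}|\asymp|s_k|^{1+\kappa_k},\qquad|t_{k+1}|\asymp|s_k|^\theta=o(|s_{k+1}|),\qquad\eta_{k+1}\asymp|s_k|^{2-\theta}.$$

It follows that

$$\kappa_{k+1}=\frac{2-\theta}{1+\kappa_k}+O\Big(\frac1{|\log|s_k||}\Big).$$

The map $\kappa\mapsto(2-\theta)/(1+\kappa)$ is a contraction on $[0,\infty)$ with fixed point $\tau-1$. For small $\varepsilon$, the hypotheses therefore hold for all $k$, and $\kappa_k\to\tau-1$. Thus $\log\|x_{k+1}\|/\log\|x_k\|\to\tau$, and the R-order is exactly $\tau$. ∎

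## 6. Summary and Future Work

With a regularization exponent between one and two, a stabilized SQP step near a second-order sufficient solution approximately projects the multiplier estimate onto the multiplier set. Clipping then turns the dual iteration into alternating projections. Superlinear convergence of the residual survives, but a remote critical multiplier can reduce the order to one. The rule (5.1) gives the same bound on the estimates at no extra cost, and retains a local order of at least $\sqrt2$ when $\theta=\sqrt2$.

The analysis is local and concerns methods that safeguard every update. It does not imply that the unmodified algorithm of [7] is slow, since its V- and O-iterates are not clipped. The exact rate has been determined only under Assumption 4.1. With active bounds, or at a degenerate position relative to the box, Theorem 3.1 still applies, but the dual iterates may move among several affine pieces of $S$. The analogue of $\lambda$ in that setting remains to be found.
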